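\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title[Aggregation for non-smooth trust-regions]{Aggregation for non-smooth trust-regions with linear memory and optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Without a second-order term, the bundle trust-region method finds its trial steps by minimizing a polyhedral model, typically by linear programming. It can be exponentially slow when all cuts are kept, and it can fail when they are aggregated in the usual way. We show that a different aggregation removes both defects. Every affine piece of our working models is a downshifted convex combination of cuts, and any minimizer may serve as trial step. With $n+3$ planes, accuracy $\epsilon$ is reached in $O(n^3\log(n/\epsilon))$ steps. With $O(n)$ planes it is reached in $O(n\log(1/\epsilon))$ steps, which is optimal. The bounds hold for every trust-region norm and every convex constraint set, and they extend to the null steps of non-convex oracles. For convex problems with a second-order term $Q\succeq0$, the number of planes needed is $\dim\ker Q$ up to an additive constant.
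\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the bundle trust-region method for the program
\begin{equation}\label{program}
\min_{x\in C} f(x),
\end{equation}
with $f:\R^n\to\R$ locally Lipschitz and $C$ closed and convex. Around the serious iterate $x$, the method collects cutting planes in a convex working model $\phi_k$. Its next trial step solves the tangent program
\begin{equation}\label{tangent0}
\min\left\{\phi_k(y)+\tfrac12(y-x)^\T Q(y-x):\ y\in C,\ \|y-x\|\le R\right\},
\end{equation}
where $Q\succeq0$. A main reason to prefer a trust region to a proximal term is that one may take $Q=0$ and a polyhedral norm. For polyhedral $C$, (\ref{tangent0}) is then a linear program. This is the boxstep method \cite{MHB}, see also \cite{LW} and \cite[Ch.~7.5]{rus}. For convex $f$ its inner loop is the cutting plane method of \cite{CG,kelley}, from which it inherits two defects. The number of null steps can be exponential in $n$ \cite[Ch.~XV.1]{HUL}, and the working model grows at each of them.

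In the proximal bundle method, Kiwiel's aggregation \cite{kiwiel} limits the model to three planes. Ruszczy\'nski \cite{rus} asked whether this rule, or any other, can limit the number of planes in the trust-region method. Apkarian, Noll and Ravanbod \cite{ANR18} justified Kiwiel's rule for $Q\succ0$, and Noll \cite{noll} showed that it can fail for $Q=0$. Other results on the removal of cuts need strict convexity of the subproblem \cite{topkis,ZGU}, or wait for sufficient progress \cite{EZ}, or replace the subproblem by a chain of nested programs \cite{CL}.

We show that a suitable rule exists for every $Q\succeq0$. In the worst case it is also exponentially faster than keeping all cuts. Our working models use only two operations, both standard in non-convex bundling: convex combination of cuts, and downshift. One tangent program is solved per oracle call, and any of its solutions may be used. The results are as follows.

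\begin{enumerate}
\item A rule with $n+3$ planes reaches accuracy $\epsilon$ in $O(n^3\log(n/\epsilon))$ steps. A rule with $O(n)$ planes needs $O(n\log(1/\epsilon))$ steps, the best possible order for any first-order method. The constants do not depend on the shape of $C$, on the norm, or on $Q$ (Theorem \ref{main}, Corollary \ref{convex}).
\item The same bounds hold for the null steps of non-convex oracles, such as downshifted tangents. The resulting trust-region method converges globally for every strict oracle in the sense of \cite{noll} (Theorem \ref{global}).
\item For convex problems, $\dim\ker Q+4$ planes suffice and $\dim\ker Q$ planes do not, whatever the norm (Theorem \ref{kernel}, Proposition \ref{few}).
\end{enumerate}

Our models do not dominate the exactness plane, the last aggregate plane, or the last cut, as the rules $(W_1)$--$(W_3)$ of \cite{noll} would require. Some such departure is necessary. Under either of the first two rules, no number of planes depending only on $n$ guarantees termination for arbitrary solutions of (\ref{tangent0}) (Proposition \ref{classical}).

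The order $n\log(1/\epsilon)$ itself is classical \cite{NY}. It is attained by methods which call the oracle at a center of a localization set, see \cite{TKE,vaidya} and, for recent work on their arithmetic cost, \cite{recent}. Level methods \cite{LNN} and the variant of Kelley's method in \cite{DT} have dimension-free bounds of order $\epsilon^{-2}$, and they too use a different subproblem. What is new here is that (\ref{tangent0}) is kept, and the optimal order is obtained through the update of $\phi_k$ alone. Several of our tools come from central methods. Blending a cut into one of about $n$ inequalities is the idea of Yamnitsky and Levin \cite{YL}. The volume function of our second rule is modelled on the inscribed ellipsoid of \cite{TKE} and uses Lewis weights \cite{lewis,CP}. Removing planes of small weight follows \cite{vaidya}, and the potential argument is in the spirit of \cite{karmarkar}. Piecewise linear stabilization is familiar from column generation \cite{duMerle}, where it is added to the model. Here it is assembled from the cuts, so that the model remains a lower bound.

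Section \ref{sect_models} defines the admissible working models and proves the negative results. Section \ref{sect_algo} describes the two rules, and Section \ref{sect_conv} bounds their number of steps. Section \ref{sect_appl} treats convex programs, non-convex oracles, and singular second-order terms.

\section{Working models}\label{sect_models}

\subsection{Aggregation and downshift}

We first isolate the inner loop at a fixed radius. Let $X\subset\R^n$ be compact and convex, and let $h:X\to\R$ be convex and continuous. In (\ref{tangent0}),
\begin{equation}\label{Xh}
X=\{y\in C:\|y-x\|\le R\},\qquad h(y)=\tfrac12(y-x)^\T Q(y-x).
\end{equation}
We write $|\cdot|$ for the Euclidean norm, and we fix $x\in X$ and $D>0$ with $|y-x|\le D$ on $X$. A \emph{plane} is an affine function $m:\R^n\to\R$. Put
\[
d(m)=\min_X\,(m+h),\qquad \|m\|_D^2=m(x)^2+D^2|\nabla m|^2 .
\]
With this norm the planes form a Euclidean space of dimension $n+1$, and
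\begin{equation}\label{sup}
|m(y)|\le\sqrt2\,\|m\|_D\qquad(y\in X).
\end{equation}

The loop starts from a plane $\ell_0$, usually an exactness plane, that is, a tangent of $f$ at $x$. At step $k\ge1$ it computes a minimizer $y^k$ of $\Phi_k=\phi_k+h$ over $X$, and the oracle returns a cutting plane $\ell_k$. The \emph{gap} of the step is
\[
e_k=\ell_k(y^k)-\phi_k(y^k).
\]

\begin{definition}\label{def_model}
We call $\phi_k$ a \emph{working model with $p$ planes} if there are $m_1,\dots,m_p\in\conv\{\ell_0,\dots,\ell_{k-1}\}$ such that $\phi_k$ is the maximum of finitely many functions $m-s$, with $m\in\conv\{m_1,\dots,m_p\}$ and $s\ge0$.
\end{definition}

Such a model lies below $\max_i m_i$, hence below every convex function which dominates the cuts. Keeping all cuts, selecting among them, and aggregating them by convex combination are special cases.

\subsection{Two obstructions}

In this subsection $f$ is convex, $C=\R^n$, and the cuts are tangents of $f$. A trial step with $f(y^k)\ge f(x)$ is a null step, and the algorithms of \cite{ANR16,noll} do not reduce the radius after it.

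Suppose $\phi_1=\ell_0$. If the exactness plane stays in the model, or if each model contains the aggregate plane of the previous tangent program, then
\begin{equation}\label{monotone}
\min_X\Phi_k\ge d(\ell_0)\qquad\text{for all }k.
\end{equation}
The following adaptation of Nemirovski's example \cite[Ch.~XV.1]{HUL} shows that this property alone rules out a small model.

\begin{proposition}\label{classical}
Let $n\ge3$, $0<\epsilon<\frac14$, $x=0$, $X=[-1,1]^n$, $h=0$, and
\[
f(y',y_n)=-\epsilon y_n+\max\{0,|y'|-\tfrac12\},\qquad y'\in\R^{n-1},
\]
so that $\min_Xf=f(x)-\epsilon$. If a working model $\phi_k$ has fewer than $(4\epsilon)^{-(n-2)/2}$ planes and satisfies {\rm(\ref{monotone})}, then it has a minimizer $y$ over $X$ with $f(y)=f(x)$.
\end{proposition}

\begin{proof}
Here $\ell_0(y)=-\epsilon y_n$ and $d(\ell_0)=-\epsilon$. On the sphere $S=\{(y',1):|y'|=\frac12+\epsilon\}\subset X$ we have $f=0=f(x)$. Each plane $m_i$ of the model is at most $-\epsilon$ on the disc $\{(y',1):|y'|\le\frac12\}$. Hence $S\cap\{m_i>-\epsilon\}$ lies in a cap of angular radius $\vartheta$, where $\sin^2\vartheta=1-(1+2\epsilon)^{-2}\le4\epsilon$. Such a cap covers at most the fraction $(\sin\vartheta)^{n-2}$ of $S$. So some $y\in S$ lies in none of the caps. It satisfies $\phi_k(y)\le-\epsilon$, and is a minimizer by (\ref{monotone}).
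\end{proof}

With all cuts kept, the loop may therefore make exponentially many null steps. With a number of planes depending only on $n$, it may never end. In particular, reducing the model by Carath\'eodory's theorem, as suggested in \cite[Remark 10]{ANR16} and \cite{noll}, preserves the value of a tangent program but does not by itself ensure termination.

The second obstruction applies to all working models.

\begin{proposition}\label{few}
Let $X,h$ be given by {\rm(\ref{Xh})} with $C=\R^n$ and any norm. Let $f(y)=\|y-a\|$, where $0<\|a-x\|<R/2$. If $\phi_k$ has $p\le\dim\ker Q$ planes, then every extreme point $y$ of the solution set of the tangent program satisfies $f(y)>f(x)$.
\end{proposition}

\begin{proof}
The $p-1$ equations $\nabla m_i^\T v=\nabla m_1^\T v$ have a nonzero solution $v\in\ker Q$. Then $\Phi_k$ is affine on every line parallel to $v$. A solution in the interior of $X$ is thus the midpoint of a segment of solutions. Extreme solutions therefore satisfy $\|y-x\|=R$, whence $f(y)>R/2>f(x)$.
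\end{proof}

\section{Aggregation with weights}\label{sect_algo}

\subsection{Weighted bundles and the tangent program}

Put $N=n+2$. A \emph{weighted bundle} consists of planes $m_1,\dots,m_p$, weights $\lambda_1,\dots,\lambda_p>0$ with sum $1$, and a scale $\mu>0$. Its \emph{aggregate plane} is $m^*=\sum_{i=1}^p\lambda_im_i$. The latest cut is denoted $m_0$. It receives a trial weight $\lambda_0>0$, which does not enter $m^*$.

The tangent program will be allowed to change the weights by limited relative amounts. A rule specifies a polytope $\Omega\subset[0,1]\times[-\frac12,\frac12]^p$ containing $0$, and a concave piecewise linear \emph{reward} $\omega:\Omega\to\R$ with $\omega(0)=0$ and $\omega\le N$. Let
\[
\Omega_0=\Big\{\delta=(\delta_0,\dots,\delta_p)\in\Omega:\ \sum_{i=0}^p\delta_i\lambda_i=0\Big\}.
\]
\emph{Reweighting} by $\delta\in\Omega_0$ gives $m_0$ the weight $\delta_0\lambda_0$, and $m_i$ the weight $(1+\delta_i)\lambda_i$ for $i\ge1$. These weights are non-negative and sum to $1$. We denote the resulting convex combination by $m^\delta$, and define
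\begin{equation}\label{model}
\phi_k(y)=\max_{\delta\in\Omega_0}\ \big\{m^\delta(y)-\mu\,(N-\omega(\delta))\big\}.
\end{equation}
This is a working model with $p+1$ planes. The rewards below are chosen so that a reweighting which brings the bundle closer to degeneracy is shifted down further.

For $(y,t)\in\R^n\times\R$ and $u\in\R^{p+1}$ define\[
u_i(y,t)=\frac{\lambda_i\,(t-m_i(y))}{\mu}\quad(0\le i\le p),\qquad
P(u)=\max_{\delta\in\Omega}\{\omega(\delta)-\delta^\T u\}\ge0.
\]
Dualizing the equation in $\Omega_0$ gives
\[
\phi_k(y)=m^*(y)-N\mu+\mu\min_{t\in\R}P(u(y,t)).
\]
The tangent program therefore reads
\begin{equation}\label{tangent}
\min_{y\in X,\ t\in\R}\ h(y)+m^*(y)-N\mu+\mu P(u(y,t)).
\end{equation}
Let $(y^k,t_k)$ be any solution, and put $P_k=P(u(y^k,t_k))$. By the minimax theorem applied to (\ref{model}), there is a \emph{dual solution} $\delta\in\Omega_0$ such that $y^k$ minimizes $m^\delta+h$ over $X$ and $d(m^\delta)-\mu(N-\omega(\delta))=\Phi_k(y^k)$. Since $(m^*+h)(y^k)\ge d(m^*)$, we obtain
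\begin{equation}\label{dual}
d(m^\delta)\ge\Phi_k(y^k),\qquad d(m^\delta)+\mu\,\omega(\delta)\ge d(m^*)+\mu P_k.
\end{equation}

A rule also specifies a threshold $\nu>0$ and a \emph{compression}, which follows the reweighting and keeps the aggregate plane $m^\delta$ unchanged.

\subsection{Rule A: a damped exchange}

Here $m_1,\dots,m_p$ are kept affinely independent, so that $p\le N$. Put
\[
\beta=\frac1{16N},\qquad \nu=2\beta^2.
\]
If the distance of $m_0$ from the affine hull of the bundle exceeds $\mu/16$, we first \emph{enlarge} the bundle. That is, we append $m_{p+1}=m_0$ with weight
\[
\lambda_{p+1}=\frac{\mu}{N\mu+\|m_0-m^*\|_D},
\]
multiply the other weights by $1-\lambda_{p+1}$, and increase $p$ by one.

In either case, let $\widehat m_0=\sum_{i=1}^p\xi_im_i$, with $\sum_i\xi_i=1$, be the orthogonal projection of $m_0$ onto the affine hull of the present bundle. Then $\|m_0-\widehat m_0\|_D\le\mu/16$. The trial weight and an index $j$ are found by the ratio test
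\begin{equation}\label{ratio}
\lambda_0=\min\{\lambda_i/\xi_i:\ \xi_i>0\}=\lambda_j/\xi_j .
\end{equation}
Some $\xi_i$ is at least $\lambda_i$, so $\lambda_0\le1$. We take
\[
\Omega=\Big\{\delta:\ \delta_0\ge0,\ \sum_{i=0}^p|\delta_i|\le\beta\Big\},\qquad \omega(\delta)=\sum_{i=0}^p\delta_i,
\]
which gives
\begin{equation}\label{PA}
P(u)=\beta\max\{1-u_0,\ |1-u_1|,\dots,|1-u_p|\}.
\end{equation}
Compression \emph{merges} $m_0$ with $m_j$: the two planes are replaced by their weighted mean, which carries the sum of their weights. The classical exchange step would use the same test (\ref{ratio}) to discard $m_j$ in favor of $m_0$.

\subsection{Rule B: Lewis weights}

For $0\le i\le p$ let
\[
b_i=\frac{\lambda_i}{\mu}\,(D\nabla m_i,\,1)\in\R^{n+1},\qquad E=2^{-8}\diag(I_n,0).
\]
Let $B$ minimize
\begin{equation}\label{F}
F(B)=\sum_{i=1}^p|Bb_i|+\tfrac12\tr(BEB^\T)-\log|\det B|
\end{equation}
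over the invertible matrices of order $n+1$. A minimizer exists, because $b_1$ and the range of $E$ span $\R^{n+1}$, so that the first two terms grow at least linearly with $B$. Put
\[
w_i=|Bb_i|,\qquad v_i=Bb_i/w_i,\qquad G=BEB^\T,
\]
and choose $\lambda_0$ such that $w_0=1$. Differentiating $Z\mapsto F((I+Z)B)$ at $Z=0$ yields
\begin{equation}\label{identity}
G+\sum_{i=1}^pw_iv_iv_i^\T=I,\qquad\text{hence}\qquad\sum_{i=1}^pw_i\le n+1.
\end{equation}

Let $J$ be the least integer with $4^J\ge2^{11}N$. Let $\pi$ be the piecewise linear interpolant of $s\mapsto s^2$ on $[-\frac12,\frac12]$ with nodes $0,\pm2^{-1},\dots,\pm2^{-J}$. We take $\nu=2^{-12}$, $\Omega=[0,1]\times[-\frac12,\frac12]^p$, and
\[
\omega(\delta)=\tfrac12\delta_0+\sum_{i=1}^pw_i\big(\delta_i-\pi(\delta_i)\big).
\]
Then $\omega\le N$ by (\ref{identity}), and
\begin{equation}\label{PB}
\begin{split}
P(u)&=\max\{0,\tfrac12-u_0\}+\sum_{i=1}^pw_i\,\psi\Big(\frac{u_i}{w_i}-1\Big),\\
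\psi(r)&=\max\big\{0,\ \max_{1\le l\le J}\,(2^{-l}|r|-4^{-l})\big\}.
\end{split}
\end{equation}
After reweighting, $m_0$ joins the bundle if its weight is positive. If the bundle then has more than $2^{15}N$ planes, compression computes the $w_i$ for this new bundle and merges two planes with the smallest $w_i$.

\subsection{Algorithm}

Both rules are used in the same loop.

\begin{algo}[Cutting planes with weighted aggregation]\label{algo1}
The only parameter is a stopping tolerance $\epsilon\ge0$.
\begin{description}
\item[Step 1 (Initialization)] Put $\phi_1=\ell_0$ and compute $y^1$, $\ell_1$, $e_1$. Stop if $e_1\le\epsilon$. Otherwise put $p=1$, $m_1=\ell_0$, $\lambda_1=1$, $\mu=e_1/N$, and $k=2$.
\item[Step 2 (Working model)] Put $m_0=\ell_{k-1}$. Apply Rule A or Rule B to obtain $\lambda_0$, $\Omega$, $\omega$.
\item[Step 3 (Trial step)] Compute a solution $(y^k,t_k)$ of (\ref{tangent}) and a dual solution $\delta$.
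\item[Step 4 (Oracle)] Obtain the cut $\ell_k$ at $y^k$. Stop if $e_k\le\epsilon$.
\item[Step 5 (Update)] If $e_k<3N\mu$, reweight by $\delta$, compress, and then halve $\mu$ (\emph{scaling step}). Otherwise, if $P_k\ge\nu$, reweight by $\delta$ and compress (\emph{productive step}). Otherwise leave the bundle unchanged (\emph{idle step}). Increase $k$ and return to Step 2.
\end{description}
\end{algo}

\subsection{Practical aspects}

If $X$ is a polytope and $h=0$, then (\ref{tangent}) is a linear program, and $\delta$ is read off from its multipliers. Under Rule A it adds two variables and at most $2n+5$ inequalities to the description of $X$. Under Rule B it adds $O(n)$ variables and $O(n\log(n+1))$ inequalities. Neither rule uses a Lipschitz constant, and outside (\ref{tangent}) the set $X$ enters only through $x$ and $D$.

Rule A needs one least squares solution per step. By (\ref{identity}), the weights of Rule B solve
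\[
w_i=\Big(b_i^\T\big(E+\textstyle\sum_{l=1}^pb_lb_l^\T/w_l\big)^{-1}b_i\Big)^{1/2}.
\]
As in \cite{CP}, the right-hand side is a contraction with factor $\frac12$ in the maximum norm of $(\log w_i)$. We count oracle calls and tangent programs, and we assume that these programs and the weights are computed exactly. The constants are not optimized, and we make no claim about numerical performance.

\section{Convergence}\label{sect_conv}

To each rule we attach a number $V$, a logarithmic volume of the weighted bundle. We show that the reward $\omega$ is essentially a lower bound for the change of $V$, and that idle steps do not repeat. The latter rests on the following observation.

\begin{lemma}\label{idle}
At an idle step, $\ell_k(y^k)\ge t_k$.
\end{lemma}

\begin{proof}
Let $u=u(y^k,t_k)$. We claim that $\sum_{i=1}^pu_i\le2N$. Under Rule A, $P_k<\nu$ gives $u_i<1+2\beta$ for $i\ge1$. Under Rule B, the inequality $|r|\le\frac12+2\psi(r)$ gives $\sum_{i=1}^pu_i\le\frac32\sum_{i=1}^pw_i+2P_k$. The claim follows in both cases. Therefore
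\[
t_k=m^*(y^k)+\mu\sum_{i=1}^pu_i\le m^*(y^k)+2N\mu\le\phi_k(y^k)+3N\mu\le\ell_k(y^k).\qedhere
\]
\end{proof}

\subsection{Analysis of Rule A}

Let $\vol$ denote the $(p-1)$-dimensional volume of a parallelepiped in the space of planes, with value $1$ for $p=1$. Define
\[
V=\sum_{i=1}^p\log\lambda_i+\log\vol\Big(\frac{m_2-m_1}{\mu},\dots,\frac{m_p-m_1}{\mu}\Big).
\]
This does not depend on the order of the planes.

\begin{lemma}\label{lemmaA}
Under Rule A the following hold.
\begin{itemize}
\item[(i)] Reweighting by $\delta$ and compressing preserves affine independence and changes $V$ by at least $\omega(\delta)-\nu/2$.
\item[(ii)] If step $k$ is idle and the bundle is not enlarged at step $k+1$, then $P_{k+1}\ge\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
1) The merged plane $m_j^+$ has weight $\lambda_j^+=(1+\delta_j)\lambda_j+\delta_0\lambda_0$. By (\ref{ratio}), its projection onto the old affine hull has $j$th barycentric coordinate
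\[
\frac{(1+\delta_j)\lambda_j+\delta_0\lambda_0\xi_j}{\lambda_j^+}=\frac{\lambda_j}{\lambda_j^+}\,(1+\delta_j+\delta_0)>0.
\]
Replacing $m_j$ by this projection multiplies the volume by that number. Using $m_j^+$ itself gives at least as much, since orthogonal projection does not increase volume. We have $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$. Hence $V$ changes by at least
\[
\log(1+\delta_j+\delta_0)+\sum_{i\ne0,j}\log(1+\delta_i)\ge\omega(\delta)-\beta^2 .
\]
This proves (i).

2) Suppose that $P_{k+1}<\nu$ in (ii). Steps $k$ and $k+1$ use the same weighted bundle. Let $m_0=\ell_k$, and let $\lambda_0$, $\xi$ belong to step $k+1$. With these data put $u=u(y^k,t_k)$ and $u'=u(y^{k+1},t_{k+1})$. By (\ref{PA}) and Lemma \ref{idle},
\[
|u_i-1|<2\beta,\quad|u_i'-1|<2\beta\quad(i\ge1),\qquad u_0\le0,\qquad u_0'>1-2\beta.
\]
Put $c_i=\lambda_0\xi_i/\lambda_i$, so that $c_i\le1$ by (\ref{ratio}). For $y\in X$ and any $t$, (\ref{sup}) and $\lambda_0\le1$ give
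\begin{equation}\label{error}
\Big|u_0(y,t)-\sum_{i=1}^pc_iu_i(y,t)\Big|=\frac{\lambda_0}{\mu}\,\big|(m_0-\widehat m_0)(y)\big|\le\frac18 .
\end{equation}
Thus $\sum_ic_iu_i\le\frac18$, and so $\sum_i(1-c_i)u_i\ge p(1-2\beta)-\frac18$. The coefficients $1-c_i$ are non-negative, and $u_i'\ge\frac{1-2\beta}{1+2\beta}u_i$. Consequently
\begin{align*}
\sum_ic_iu_i'&=\sum_iu_i'-\sum_i(1-c_i)u_i'\\
&\le p(1+2\beta)-\frac{1-2\beta}{1+2\beta}\Big(p(1-2\beta)-\frac18\Big)\le8\beta p+\frac18\le\frac58 .
\end{align*}
Now (\ref{error}) gives $u_0'\le\frac34$, which contradicts $u_0'>1-2\beta$.
\end{proof}

\subsection{Analysis of Rule B}

For any finite family of vectors $b_i$, let $V$ be the infimum of the function (\ref{F}) formed with this family. Adding a vector to the family, or multiplying one by a factor larger than $1$, does not decrease $V$.

\begin{lemma}\label{det}
Let $B$, $G$, $w_i$, $v_i$ be as in Rule B, and let $\tau_0,\dots,\tau_p\ge0$ be such that $M=G+\sum_{i=0}^p\tau_iw_iv_iv_i^\T\succ0$. Then
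\[
V(\tau_0b_0,\dots,\tau_pb_p)\ge V(b_1,\dots,b_p)+\log\det M.
\]
\end{lemma}

\begin{proof}
Every invertible matrix can be written as $OSB$ with $O$ orthogonal and $S\succ0$. At this matrix, the function (\ref{F}) of the new family has the value
\[
\sum_{i=0}^p\tau_iw_i|Sv_i|+\tfrac12\tr(SGS)-\log\det S-\log|\det B|.
\]
We have $|Sv_i|\ge v_i^\T Sv_i$. Moreover $\frac12\tr(SGS)\ge\tr(SG)-\frac12\tr G$, because $\tr((S-I)G(S-I))\ge0$. The value is therefore at least
\[
\tr(SM)-\log\det S-\tfrac12\tr G-\log|\det B|.
\]
Here $\tr(SM)-\log\det S\ge n+1+\log\det M$. Finally, taking traces in (\ref{identity}) shows that $V(b_1,\dots,b_p)=n+1-\frac12\tr G-\log|\det B|$.
\end{proof}

\begin{lemma}\label{lemmaB}
Under Rule B the following hold.
\begin{itemize}
\item[(i)] Reweighting by $\delta$ and compressing changes $V$ by at least $\omega(\delta)-\nu/2$.
\item[(ii)] If step $k$ is idle, then $P_{k+1}\ge\nu$.
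\end{itemize}
\end{lemma}

\begin{proof}
1) Let $M_1=G+\sum_{i=1}^p(1+\delta_i)w_iv_iv_i^\T$. If $q$ is a unit eigenvector of $M_1$, then by (\ref{identity}) its eigenvalue is a convex combination of $1$ and the numbers $1+\delta_i$, with coefficients $q^\T Gq$ and $w_i(v_i^\T q)^2$. Using concavity of the logarithm and summing over an orthonormal eigenbasis, we get the inequality of Ball \cite{ball},
\[
\log\det M_1\ge\sum_{i=1}^pw_i\log(1+\delta_i)\ge\sum_{i=1}^pw_i\big(\delta_i-\pi(\delta_i)\big).
\]
The second estimate uses $\log(1+s)\ge s-s^2\ge s-\pi(s)$. Since $M_1\preceq\frac32I$ and $0\le\delta_0\le1$,
\[
\log\det(M_1+\delta_0v_0v_0^\T)-\log\det M_1\ge\log(1+\tfrac23\delta_0)\ge\tfrac12\delta_0 .
\]
By Lemma \ref{det}, reweighting changes $V$ by at least $\omega(\delta)$.

2) If planes $i$ and $j$ are merged, then $w_i+w_j\le2^{-14}$ by (\ref{identity}) for the reweighted bundle. Merging removes $b_i,b_j$ and adds $b_i+b_j$. By Lemma \ref{det}, it changes $V$ by at least
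\[
\log\det(I-w_iv_iv_i^\T-w_jv_jv_j^\T)\ge\log(1-w_i-w_j)\ge-2^{-13}=-\nu/2 .
\]
This proves (i).

3) Put $\chi(r)=\min\{r^2,|r|\}$. Then
\begin{equation}\label{chi}
\chi(r)\le6\psi(r)+4^{1-J},\qquad\chi(r'-r)\le4\chi(r)+4\chi(r').
\end{equation}
The first inequality is trivial for $|r|<2^{1-J}$. For $2^{1-J}\le|r|\le1$, a node $2^{-l}\in[|r|/4,|r|/2]$ gives $\psi(r)\ge\frac3{16}r^2$. For $|r|\ge1$, the node $\frac12$ gives $\psi(r)\ge|r|/4$. The second inequality holds because $\chi$ increases with $|r|$ and $\chi(2r)\le4\chi(r)$.

4) Suppose that step $k$ is idle and $P_{k+1}<\nu$. Both steps use the same weighted bundle. With $m_0=\ell_k$, put $u=u(y^k,t_k)$ and $u'=u(y^{k+1},t_{k+1})$, and let
\[
z=\big((y^k-y^{k+1})/D,\ t_{k+1}-t_k\big),\qquad\zeta=(B^\T)^{-1}z.
\]
Then $u_i'-u_i=b_i^\T z=w_iv_i^\T\zeta$ for $0\le i\le p$, and $\zeta^\T G\zeta=z^\T Ez\le\frac1{64}$. By (\ref{PB}) and (\ref{chi}),
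\[
\sum_{i=1}^pw_i\,\chi(v_i^\T\zeta)\le24(P_k+P_{k+1})+32N4^{-J}\le\frac1{32}.
\]
Since $|v_i^\T\zeta|\le|\zeta|$, we have $(v_i^\T\zeta)^2\le\max\{1,|\zeta|\}\,\chi(v_i^\T\zeta)$. Now (\ref{identity}) yields
\[
|\zeta|^2\le\frac1{64}+\frac{\max\{1,|\zeta|\}}{32},
\]
which forces $|\zeta|<\frac14$. By Lemma \ref{idle}, $u_0\le0$. As $w_0=1$, it follows that $u_0'<\frac14$. Then $P_{k+1}\ge\frac12-u_0'>\frac14$, a contradiction.
\end{proof}

\subsection{The number of steps}

The main theorem assumes nothing about the origin of the cuts, apart from a bound on their size and on their depth.

\begin{theorem}\label{main}
Let $\epsilon>0$ and $0<\theta\le1$. Suppose Algorithm {\rm\ref{algo1}} makes $T$ steps with $e_k>\epsilon$, and that for some real numbers $c$, $\Lambda$, $U$,
\begin{itemize}
\item[$(H_1)$] $\|\ell_k-c\|_D\le\Lambda$ for $0\le k\le T$;
\item[$(H_2)$] $d(m)\le U$ for all $m\in\conv\{\ell_0,\dots,\ell_T\}$;
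\item[$(H_3)$] $e_k\ge\theta\,(U-\Phi_k(y^k))$ for $1\le k\le T$.
\end{itemize}
Then, with an absolute constant $c_0$ and for any choice of primal and dual solutions in Step {\rm3},
\begin{align*}
T&\le c_0\,\theta^{-1}n^3\log(2+n\Lambda/\epsilon)&&\text{under Rule A},\\
T&\le c_0\,\theta^{-1}n\log(2+\Lambda/\epsilon)&&\text{under Rule B}.
\end{align*}
The working models have at most $n+3$ planes under Rule A, and $O(n)$ planes under Rule B.
\end{theorem}

\begin{proof}
1) We may assume $\epsilon\le\Lambda$. Let $\Gamma$ denote the logarithm in the asserted bound. All $O$-constants below are absolute. By (\ref{sup}) we have $e_1\le3\Lambda$, and $\mu$ is halved only when $3N\mu>\epsilon$. Hence at all times
\begin{equation}\label{mu}
\frac{\epsilon}{6N}\le\mu\le\frac{3\Lambda}{N},
\end{equation}
and there are $O(\Gamma)$ scaling steps.

2) Let $V_1$ and $\mu_1$ be the initial values of $V$ and $\mu$. We claim that always
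\begin{equation}\label{Vbound}
V-V_1\le O(N\Gamma).
\end{equation}
Under Rule A, $V_1=0$, and Hadamard's inequality gives $V\le(p-1)\log(2\Lambda/\mu)$. Under Rule B, we evaluate (\ref{F}) at $\diag(sI_n,\mu)$ with $s=N\mu/(3\Lambda)\le1$. Since $D|\nabla m_i|\le\Lambda$, this gives
\[
V\le2N+n\log(18\Lambda/\epsilon)-\log\mu .
\]
The initial family consists of one vector $b_1$, whose last coordinate is $1/\mu_1$. If $B_1,\dots,B_n$ are the first $n$ columns of a matrix $B$, Hadamard's inequality gives $|\det B|\le\mu_1|Bb_1|\prod_l|B_l|$. So
\[
F(B)\ge\big(|Bb_1|-\log|Bb_1|\big)+\sum_{l=1}^n\big(2^{-9}|B_l|^2-\log|B_l|\big)-\log\mu_1 ,
\]
and $V_1\ge-n\log16-\log\mu_1$. In both cases (\ref{Vbound}) follows from (\ref{mu}).

3) Consider the potential
\[
\Psi=V-\frac{U-d(m^*)}{\mu}.
\]
By $(H_2)$ we always have $\Psi\le V$. Initially $d(m^*)=\Phi_1(y^1)$ and $\mu=e_1/N$, so $\Psi\ge V_1-N/\theta$ by $(H_3)$.

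By (\ref{dual}) and part (i) of Lemmas \ref{lemmaA} and \ref{lemmaB}, reweighting and compressing changes $\Psi$ by at least
\[
\big(\omega(\delta)-\nu/2\big)+\big(P_k-\omega(\delta)\big)=P_k-\nu/2 .
\]
A productive step thus gains at least $\nu/2$.

In a scaling step, reweighting and compressing loses at most $\nu/2$. Halving $\mu$ does not decrease $V$. By (\ref{dual}) and $(H_3)$, it lowers $\Psi$ by at most
\[
\frac{U-d(m^\delta)}{\mu}\le\frac{U-\Phi_k(y^k)}{\mu}\le\frac{e_k}{\theta\mu}<\frac{3N}{\theta}.
\]

4) Under Rule A there are also at most $N-1$ enlargements. In each of them $\epsilon/(13N\Lambda)\le\lambda_{p+1}\le1/N$. The value $d(m^*)$ drops by at most $\sqrt2\,\lambda_{p+1}\|m_0-m^*\|_D\le\sqrt2\,\mu$, and $V$ changes by at least
\[
p\log(1-1/N)+\log\lambda_{p+1}-\log16 .
\]
An enlargement therefore lowers $\Psi$ by $O(\Gamma)$.

5) The total loss in 3) and 4) is $O(N\Gamma/\theta)$. In view of (\ref{Vbound}), there are $O(N\Gamma/(\theta\nu))$ productive steps. By part (ii) of Lemmas \ref{lemmaA} and \ref{lemmaB}, every idle step $k<T$ is followed by an enlargement or by a step which is not idle. So $T=O(N\Gamma/(\theta\nu))$. It remains to insert $\nu=1/(128N^2)$ for Rule A and $\nu=2^{-12}$ for Rule B.
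\end{proof}

\begin{remark}
If $\ell_0$ has to stay in the model, no such theorem holds, even with the most favorable choice of solutions. Let $X=[0,1]$, $h=0$, $\ell_0(y)=\epsilon y$, and $\ell_k(y)=\epsilon y+\epsilon-(y-y^k)$. If $\phi_k\ge\ell_0$, induction gives
\[
\epsilon y^k\le\phi_k(y^k)\le\phi_k\big((k-1)\epsilon\big)\le(k-1)\epsilon^2
\]
for $k\le1/(2\epsilon)$. All these steps have $e_k>\epsilon/2$, although $(H_1)$--$(H_3)$ hold with $\Lambda=O(1)$, $U=\epsilon$ and $\theta=\frac12$.
\end{remark}

\section{Applications}\label{sect_appl}

\subsection{Convex programs}

With tangents as cuts, Algorithm \ref{algo1} is a complete minimization method.

\begin{corollary}\label{convex}
Let $f$ be convex and $L$-Lipschitz for the Euclidean norm. Let $\ell_0$ be a convex combination of tangents of $f$ at points of $X$, and let $\ell_k$ be any tangent at $y^k$. Then Algorithm {\rm\ref{algo1}} with $\epsilon>0$ stops at a point $y^k$ with
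\[
\Phi_k(y^k)\le\min_X\,(f+h)\le(f+h)(y^k)\le\Phi_k(y^k)+\epsilon .
\]
It does so after $O(n^3\log(2+nLD/\epsilon))$ steps under Rule A, and after $O(n\log(2+LD/\epsilon))$ steps under Rule B.
\end{corollary}

\begin{proof}
We have $\phi_k\le f$ and $e_k=(f+h)(y^k)-\Phi_k(y^k)$. Theorem \ref{main} applies with $c=f(x)$, $\Lambda=3LD$, $U=\min_X(f+h)$ and $\theta=1$.
\end{proof}

\begin{remark}
Let $X$ be a box of radius $R$ and $h=0$, so that $D=R\sqrt n$. Once $\epsilon/(LR)$ is below a fixed negative power of $n$, every deterministic first-order method needs $\Omega(n\log(LR/\epsilon))$ oracle calls in the worst case \cite{NY}. By Proposition \ref{few}, more than $n$ planes are needed. Rule B is thus optimal up to constant factors, both in the number of oracle calls and in the number of planes.
\end{remark}

\subsection{Non-convex oracles}

We return to (\ref{program}). A point $x\in C$ is \emph{critical} if $0\in\partial f(x)+N_C(x)$, where $\partial f$ is the Clarke subdifferential. At serious iterate $x$ and trial step $z$ with $\|z-x\|\le R_{\max}$, the oracle returns a plane $\ell_{z,x}$. We assume the following.
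\begin{itemize}
\item[$(O_1)$] The coefficients of $\ell_{z,x}$ are bounded when $(z,x)$ stays bounded.
\item[$(O_2)$] There is an upper semi-continuous $\phi:\R^n\times\R^n\to\R$, convex in its first variable, with $\ell_{z,x}\le\phi(\cdot,x)$, $\phi(x,x)=f(x)$, and $\partial_1\phi(x,x)\subset\partial f(x)$.
\item[$(O_3)$] If $z_j$ and $x_j$ converge to the same point, then $f(z_j)\le\ell_{z_j,x_j}(z_j)+o(\|z_j-x_j\|)$.
\end{itemize}
Every strict oracle of \cite{noll} provides such planes. One selects a plane whose value at $z$ is maximal up to $\|z-x\|^2$, and takes for $\phi$ the envelope model. By \cite[Section 3]{noll}, this covers the tangents of a strict model and the downshifted tangents of a lower $C^1$ function.

The outer loop uses the acceptance test and the secondary test of \cite{ANR16,noll}, the latter evaluated on the new cut.

\begin{algo}[Trust-region method]\label{algo2}
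Fix $0<\gamma<\widetilde\gamma<1$, $x^1\in C$, and $0<R\le R_{\max}$. The matrices $Q_j\succeq0$ form any bounded sequence.
\begin{description}
\item[Step 1 (Start of a run)] Stop if $x=x^j$ is critical. Otherwise start Algorithm \ref{algo1} with the data (\ref{Xh}), $Q=Q_j$, $\ell_0=\ell_{x,x}$, $\ell_k=\ell_{y^k,x}$ and $\epsilon=0$. After each oracle call put $\Delta_k=f(x)-\Phi_k(y^k)$ and apply the next two tests.
\item[Step 2 (Serious step)] If $f(x)-f(y^k)\ge\gamma\Delta_k$, put $x^{j+1}=y^k$, choose a new radius in $[R,R_{\max}]$, increase $j$, and return to Step 1.
\item[Step 3 (Null step)] Otherwise, if $f(x)-\ell_k(y^k)\ge\widetilde\gamma\Delta_k$, halve $R$ and return to Step 1. If not, continue the run.
\end{description}
\end{algo}

Let $\Delta=f(x)-\min_X(\phi(\cdot,x)+h)$ be the decrease predicted by $\phi$. By $(O_2)$ it is positive unless $x$ is critical, and $\Delta_k\ge\Delta$ because $\phi_k\le\phi(\cdot,x)$.

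\begin{theorem}\label{global}
Assume $(O_1)$--$(O_3)$, and use Rule A or Rule B with any trust-region norm.
\begin{itemize}
\item[(i)] The length of a run, not counting its last step, obeys the bound of Theorem {\rm\ref{main}} with $\theta=1-\widetilde\gamma$, $\epsilon=\theta\Delta$ and $\Lambda=\sup_{z\in X}\|\ell_{z,x}-f(x)\|_D$.
\item[(ii)] At every non-critical $x^j$ a serious step is found after finitely many runs.
\item[(iii)] Every accumulation point of the serious iterates is critical.
\end{itemize}
\end{theorem}

\begin{proof}
1) Put $U=f(x)$. A convex combination $m$ of cuts satisfies $d(m)\le m(x)\le f(x)$, which is $(H_2)$. Whenever the run continues, $h\ge0$ gives
\[
e_k\ge\ell_k(y^k)-\Phi_k(y^k)>(1-\widetilde\gamma)\Delta_k\ge\theta\Delta .
\]
So $(H_3)$ holds and $e_k>\epsilon$. This proves (i).

2) Let $x^*\in C$ be non-critical. By $(O_2)$ there is $\bar y\in C$ with $\phi(\bar y,x^*)<f(x^*)$. By upper semi-continuity there are $a,b>0$ and a ball $W$ around $x^*$ such that $\phi(\bar y,x)\le f(x)-a$ and $\|\bar y-x\|\le b$ for $x\in W$. For $x\in C\cap W$ and $R\le b$, the point $x+(R/b)(\bar y-x)$ lies in $X$. By convexity it shows $\Delta\ge aR/b-O(R^2)$, uniformly in $Q_j$. As $\Delta$ increases with $R$, there are $\sigma,R_0>0$ with
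\begin{equation}\label{pred}
\Delta_k\ge\Delta\ge\sigma\min\{R,R_0\}\qquad(x\in C\cap W).
\end{equation}
By $(O_3)$ we may shrink $W$ and $R_0$ so that $f(z)-\ell_{z,x}(z)\le(\widetilde\gamma-\gamma)\sigma\|z-x\|$ whenever $x\in W$ and $\|z-x\|\le R_0$. A null step at $x\in W$ with $R\le R_0$ then satisfies
\[
f(x)-\ell_k(y^k)<\gamma\Delta_k+(\widetilde\gamma-\gamma)\sigma R\le\widetilde\gamma\Delta_k .
\]
So in $W$ a radius $R\le R_0$ is never reduced. Taking $x^*=x^j$ proves (ii).

3) Suppose the non-critical point $x^*$ is an accumulation point. Then $f(x^j)$ decreases to $f(x^*)$. Let $R_j$ be the radius at which $x^{j+1}$ is accepted. For $x^j\in W$, (\ref{pred}) gives
\begin{equation}\label{decrease}
f(x^j)-f(x^{j+1})\ge\gamma\sigma\min\{R_j,R_0\}.
\end{equation}
For large $j$ the left side is below $\gamma\sigma R_0$, and so it is at least $\gamma\sigma\|x^{j+1}-x^j\|$. The steps taken from such an iterate $x^j$ until the sequence leaves $W$ thus have total length at most $(f(x^j)-f(x^*))/(\gamma\sigma)$. Choosing $j$ large with $x^j$ close to $x^*$, we see that the sequence eventually stays in $W$. By 2) the radii $R_j$ are then bounded away from $0$. This contradicts (\ref{decrease}).
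\end{proof}

\subsection{Singular second-order terms}

Three planes suffice for $Q\succ0$ \cite{kiwiel,ANR18}, and $n+3$ suffice in general. We close by showing that the lower bound of Proposition \ref{few} is sharp up to an additive constant in all intermediate cases.

\begin{theorem}\label{kernel}
Let $f$ be convex and $L$-Lipschitz, and let $X,h$ be given by {\rm(\ref{Xh})} with $Q\ne0$. Let $r=\dim\ker Q$, and let $q$ be the least positive eigenvalue of $Q$. Given $\epsilon>0$, put
\[
\eta=\frac{\epsilon}{384\,(r+2)L},\qquad\alpha=\min\Big\{1,\frac{q\eta^2}{4LD}\Big\}.
\]
Then there is a rule whose working models have at most $r+4$ planes and which, for any choice of solutions of the tangent programs, finds a trial step $y$ with $(f+h)(y)\le\min_X(f+h)+2\epsilon$. The number of steps is
\[
O\Big((r+1)^3\alpha^{-1}\log^2\big(2+(r+1)LD/\epsilon\big)\Big),
\]
independently of $n$.
\end{theorem}

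\begin{proof}
1) We proceed in rounds. Each round has a fixed plane $\bar m$, a convex combination of tangents. In the first round $\bar m$ is a tangent at $x$. A round is a run of Algorithm \ref{algo1} with tolerance $\epsilon$, with $\ell_0=\bar m$, and with $h$ replaced by
\[
h_\alpha=\alpha^{-1}\big(h+(1-\alpha)\bar m\big).
\]
Its trial steps are the solutions of the original tangent program for the working model $(1-\alpha)\bar m+\alpha\phi_k$.

The point $y^1$ minimizes $h+\bar m$ over $X$, and for $k\ge2$ the point $y^k$ minimizes $h+\bar m+\alpha(m^\delta-\bar m)$. Adding the two optimality conditions gives
\[
(y^k-y^1)^\T Q(y^k-y^1)\le4\alpha LD\le q\eta^2 .
\]
All trial steps of the round therefore lie within distance $\eta$ of $A=y^1+\ker Q$.

2) Let $\Pi$ be the orthogonal projection onto $A$. We use Rule A with $N=r+2$, and we measure the distance to the affine hull, the projection $\widehat m_0$, and the volume in the seminorm $m\mapsto\|m\circ\Pi\|_D$. The formula for $\lambda_{p+1}$ keeps the full norm. The planes $m\circ\Pi$ form a space of dimension $r+1$, so $p\le r+2$. Counting $m_0$ and $\bar m$, the working model has at most $r+4$ planes.

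Differences of planes in the bundle have seminorm at most $6LD=2\Lambda$. Hence the analysis of Rule A applies with $r$ in place of $n$, once we verify (\ref{error}) at the trial steps. By (\ref{ratio}),
\[
\lambda_0\,|\nabla(m_0-\widehat m_0)|\le\lambda_0L\Big(1+\sum_i|\xi_i|\Big)=2L\sum_{\xi_i>0}\lambda_0\xi_i\le2L .
\]
At a trial step $y$ we compare with $\Pi y$ and use (\ref{sup}) and (\ref{mu}) to obtain
\[
\frac{\lambda_0}{\mu}\,\big|(m_0-\widehat m_0)(y)\big|\le\frac{\sqrt2}{16}+\frac{2L\eta}{\mu}\le\frac{\sqrt2}{16}+\frac1{32}<\frac18 ,
\]
as required. As in Corollary \ref{convex}, a round has $O\big((r+1)^3\log(2+(r+1)LD/\epsilon)\big)$ steps.

3) Let $y$ be the last trial step of the round. Let $m$ be the plane $m^\delta$ of that step, or $\bar m$ if the round ends at its first step. Then $m(y)\ge\phi_k(y)\ge f(y)-\epsilon$, and $y$ minimizes $h+\bar m^+$ over $X$, where $\bar m^+=(1-\alpha)\bar m+\alpha m$. With $d$ formed from the original $h$, it follows that
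\[
d(\bar m^+)\ge(1-\alpha)\,d(\bar m)+\alpha\big((f+h)(y)-\epsilon\big).
\]
The value $d(\bar m)=(\bar m+h)(y^1)$ is known. If $(f+h)(y)\le d(\bar m)+2\epsilon$, then $y$ is the required point. Otherwise we start the next round with $\bar m^+$. In that case, writing $g=\min_X(f+h)-d(\bar m)\ge0$, we have
\[
d(\bar m^+)-d(\bar m)\ge\frac\alpha2\big((f+h)(y)-d(\bar m)\big)\ge\frac\alpha4\,(g+2\epsilon).
\]
So $g+2\epsilon$ shrinks by at least the factor $1-\alpha/4$. Since $g\le2LD$ initially, there are at most $1+4\alpha^{-1}\log(1+LD/\epsilon)$ rounds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANR16} P. Apkarian, D. Noll, L. Ravanbod, Nonsmooth bundle trust-region algorithm with applications to robust stability, \emph{Set-Valued Var. Anal.} 24 (2016), 115--148. Numbering as in arXiv:1504.00648.

\bibitem{ANR18} P. Apkarian, D. Noll, L. Ravanbod, Non-smooth optimization for robust control of infinite-dimensional systems, \emph{Set-Valued Var. Anal.} 26 (2018), 405--429.

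\bibitem{ball} K. Ball, Volumes of sections of cubes and related problems, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989, 251--260.

\bibitem{CL} C. Carasso, P.-J. Laurent, An algorithm of successive minimization in convex programming, \emph{RAIRO Anal. Num\'er.} 12 (1978), 377--400.

\bibitem{CG} E. W. Cheney, A. A. Goldstein, Newton's method for convex programming and Tchebycheff approximation, \emph{Numer. Math.} 1 (1959), 253--268.

\bibitem{CP} M. B. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, \emph{Proc. 47th ACM STOC} (2015), 183--192.

\bibitem{DT} Y. Drori, M. Teboulle, An optimal variant of Kelley's cutting-plane method, \emph{Math. Program.} 160 (2016), 321--351.

\bibitem{duMerle} O. du Merle, D. Villeneuve, J. Desrosiers, P. Hansen, Stabilized column generation, \emph{Discrete Math.} 194 (1999), 229--237.

\bibitem{EZ} B. C. Eaves, W. I. Zangwill, Generalized cutting plane algorithms, \emph{SIAM J. Control} 9 (1971), 529--542.

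\bibitem{HUL} J.-B. Hiriart-Urruty, C. Lemar\'echal, \emph{Convex Analysis and Minimization Algorithms II}, Springer, 1993.

\bibitem{karmarkar} N. Karmarkar, A new polynomial-time algorithm for linear programming, \emph{Combinatorica} 4 (1984), 373--395.

\bibitem{kelley} J. E. Kelley, The cutting-plane method for solving convex programs, \emph{J. Soc. Indust. Appl. Math.} 8 (1960), 703--712.

\bibitem{kiwiel} K. C. Kiwiel, An aggregate subgradient method for nonsmooth convex minimization, \emph{Math. Program.} 27 (1983), 320--341.

\bibitem{LNN} C. Lemar\'echal, A. Nemirovskii, Yu. Nesterov, New variants of bundle methods, \emph{Math. Program.} 69 (1995), 111--147.

\bibitem{lewis} D. R. Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.} 63 (1978), 207--212.

\bibitem{LW} J. Linderoth, S. Wright, Decomposition algorithms for stochastic programming on a computational grid, \emph{Comput. Optim. Appl.} 24 (2003), 207--250.

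\bibitem{MHB} R. E. Marsten, W. W. Hogan, J. W. Blankenship, The boxstep method for large-scale optimization, \emph{Oper. Res.} 23 (1975), 389--405.

\bibitem{NY} A. S. Nemirovsky, D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{noll} D. Noll, Cutting plane oracles for non-smooth trust-regions, arXiv:1905.06797 (2019).

\bibitem{recent} \emph{Optimal oracle complexity across all dimensions with quadratic work per iteration}, preprint, arXiv:2612.37288 (2026).

\bibitem{rus} A. Ruszczy\'nski, \emph{Nonlinear Optimization}, Princeton University Press, 2006.

\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh, The method of inscribed ellipsoids, \emph{Soviet Math. Dokl.} 37 (1988), 226--230.

\bibitem{topkis} D. M. Topkis, Cutting-plane methods without nested constraint sets, \emph{Oper. Res.} 18 (1970), 404--413.

\bibitem{vaidya} P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, \emph{Math. Program.} 73 (1996), 291--341.

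\bibitem{YL} B. Yamnitsky, L. A. Levin, An old linear programming algorithm runs in polynomial time, \emph{Proc. 23rd IEEE FOCS} (1982), 327--328.

\bibitem{ZGU} S. Zhou, S. Gupta, M. Udell, Limited memory Kelley's method converges for composite convex and submodular objectives, \emph{Adv. Neural Inf. Process. Syst.} 31 (2018), arXiv:1807.07531.

\end{thebibliography}

\end{document}
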